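# Tight Exponents for Query Learning of Succinct Residual Symbolic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional lower bounds for learning *residual symbolic finite-state automata* (RSFAs) from a minimally adequate teacher (MAT) [2]. The algorithm of [10] has query complexity polynomial in the number $n$ of residual languages, although its output may have only $\mathrm{polylog}(n)$ states. We study such succinct targets, with counterexamples of length $\mathrm{polylog}(n)$.

A learner whose hypotheses have at most quasi-polynomially many states needs $n(\mathcal E+\mathcal M)/\mathrm{polylog}(n)$ queries over a suitable finite alphabet, where $\mathcal E$ and $\mathcal M$ bound the queries of the predicate learner. A learner that asks at most quasi-polynomially many queries needs a hypothesis with $n^{1-\varepsilon}$ states, for any fixed $\varepsilon>0$, already over two letters. Both exponents are optimal. Given the parameters and unlimited computation time, $n(\mathcal E+\mathcal M)\,\mathrm{polylog}(n)$ queries and hypotheses with fewer than $2n$ states suffice for these targets.

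## Author Keywords

MAT learning; residual symbolic finite-state automata; query lower bounds; hypothesis size.

---

A symbolic finite automaton (SFA) is a non-deterministic finite automaton (NFA), possibly with several initial states, whose edges are guarded by predicates of an effective Boolean algebra on an alphabet $\mathfrak D$. The *residuals* of a language $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$. A residual is *prime* if it is not the union of the residuals strictly contained in it. An RSFA is an SFA each of whose states accepts a residual of its language.

Every residual is a union of state languages, so an RSFA has a state for every prime residual. It is *reduced* if it has just one state per prime and no others. One reduced RSFA for $L$ is the *saturated* one [11]. Its initial states are the primes contained in $L$, its final states are the primes containing the empty word $\epsilon$, and the guard from $L_1$ to $L_2$ denotes
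$$D(L_1,L_2)=\{a\in\mathfrak D\mid L_2\subseteq a^{-1}L_1\}.$$
We write $\mathcal R(n,p)$ for the class of SFA languages with at most $n$ residuals and at most $p$ prime residuals.

A learner asks membership queries (MQs) and equivalence queries (EQs) on SFAs until an EQ is answered "yes". The accepted hypothesis can be converted to a reduced RSFA without further queries. As in [5, 10], a MAT learner $\Lambda$ for predicates is available. Let $\Phi$ consist of the unions of sets $D(L_1,L_2)$ with a common $L_1$, where $L_1,L_2$ are residuals of the target. Let $\mathcal E$ and $\mathcal M$ bound the numbers of EQs and MQs that $\Lambda$ asks on a member of $\Phi$, and let $m\ge1$ bound the length of counterexamples.

Chubachi et al. [10], extending the algorithm NL\* of Bollig et al. [8], learn a reduced RSFA with $O(n^4\mathcal E)$ EQs and $O(n^6m(\mathcal E+\mathcal M))$ MQs. These bounds gain nothing from the succinctness of RSFAs. When $p$ is far smaller than $n$, one may hope for far fewer than $n$ queries. Failing that, one may hope that polynomially many queries allow the hypotheses to stay far below $n$ states. Theorems 1 and 2 rule out these improvements, even when the other resource may be quasi-polynomial in $n$. Theorem 3 matches both exponents with one computationally unbounded learner.

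We call a class *$(s,t,m)$-hard* if every learner has a target in the class, and a teacher returning shortest counterexamples, for which the following holds with probability at least $1/2$:

> The learner submits a hypothesis with more than $s$ states or asks more than $t$ queries, and until then every counterexample has length at most $m$.

The learner may be randomized and computationally unbounded, and may know all parameters. Its hypotheses need not be residual.

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. The *density* of a subset of a finite set is its relative size. We use two classical results.

- *Bounded differences* [17]. If a function $f$ of $N$ independent variables changes by at most 1 when one variable changes, then $\Pr[f\le \mathbb Ef-\lambda]\le \exp(-2\lambda^2/N)$ for $\lambda\ge0$. In particular, a sum of $g$ independent variables in $[-1,1]$, each of mean at least $\gamma>0$, is non-positive with probability at most $\exp(-g\gamma^2/2)$.
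- *Sunflowers* [12]. Among more than $k!\,\mu^k$ distinct sets of size $k$, there are $\mu+1$ whose pairwise intersections all equal one set, the *core*.

**From approximations to teachers.** As in the certificate method [14], our teacher answers according to a language $G$ that no small hypothesis accepts. The actual target is a random approximation of $G$.

Let $\mathfrak D_\kappa=[\kappa]\times\{0,1\}$, with all subsets as predicates. A letter consists of an *index* and a *bit*. A word is *pure* if all its indices are equal, and *mixed* otherwise. A *program* of length $\ell$ and width $W$ is a deterministic automaton with layers $0,\dots,\ell$ of at most $W$ states each. It starts in layer 0, advances one layer per letter, and accepts only in layer $\ell$.

Fix integers $\ell\ge h\ge2$ and a set $G\subseteq\{0,1\}^\ell$. Let $\widehat G\subseteq\mathfrak D_\kappa^\ell$ consist of all mixed words and those pure words whose bits spell a member of $G$. Let independent, finitely valued *secrets* $\xi_1,\dots,\xi_\kappa$ determine a set $Z\subseteq\mathfrak D_\kappa^\ell$. We require three conditions.

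- *Condition 1*: No NFA with at most $s$ states agrees with $G$ on all of $\{0,1\}^\ell$.
- *Condition 2*: For every $z\in\mathfrak D_\kappa^\ell$, whether $z\in Z$ depends only on the secrets of the indices in $z$. For each such index $e$ and any fixed values of the other secrets, $\Pr_{\xi_e}[z\in Z\mathbin\triangle\widehat G]\le2^{-h}$.
- *Condition 3*: $Z$ is always the union of the languages of $r$ programs of width $W$, and is also accepted by one program of width $W'$.

**Lemma 1.** Suppose that Conditions 1–3 hold. Let $p_0=3r(\ell+1)W$ and $n_0=(\ell+1)W'+p_0+1$. Then $\mathcal R(n_0,p_0)$ over $\mathfrak D_\kappa$ is $\bigl(s,\ \kappa2^h/(10\ell),\ \ell+1\bigr)$-hard.

*Proof.* Write $\mathbf 0=(1,0)$ and $\mathbf 1=(1,1)$. Let $Z_1,\dots,Z_r$ be the languages of the $r$ programs. Choose a password $\pi\in\mathfrak D_\kappa^\ell$ uniformly and independently of the secrets. The target is
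$$L=\mathbf 0Z\ \cup\ \bigcup_{i=1}^r\mathbf 1\,\pi\,\mathbf 1^i\,\mathbf 0\,Z_i .$$

Build an automaton from the reachable parts of the $r$ programs and a path spelling $\mathbf 1\pi\mathbf 1^r$ from a new initial state. On $\mathbf 0$, the initial state moves to the start states of all programs, and the state after $\mathbf 1\pi\mathbf 1^i$ moves to the start state of program $i$. This acyclic automaton accepts $L$ and has at most $\ell+r+2+r(\ell+1)W\le p_0$ states. Each state is the only state reached by some word, so the automaton is an RSFA.

A word not beginning with $\mathbf 0$ reaches at most one state. The residual of a word $\mathbf 0v$ is empty or is determined by the state that $v$ reaches in the program of width $W'$. Hence $L\in\mathcal R(n_0,p_0)$.

We next define a game that does not involve $\pi$. To *probe* $z\in\mathfrak D_\kappa^\ell$ is to inspect whether $z\in Z$. The probe is a *surprise* if $z\in Z\mathbin\triangle\widehat G$. An index is *fresh* if it has occurred in fewer than $2^{h-1}$ probes and in no surprise. The game stops when no index is fresh or a hypothesis has more than $s$ states. Until then, queries are answered as follows.

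1. An MQ on $\mathbf 0z$ with $|z|=\ell$ is answered by probing $z$. Every other MQ is answered $-$.
2. If a hypothesis accepts a word of length at most $\ell$, a shortest such word is returned.
3. For any other hypothesis $\mathcal H$, take the least fresh index $e$. Take the first pure word $z\in\mathfrak D_\kappa^\ell$ of index $e$ for which exactly one of $\mathbf 0z\in L(\mathcal H)$ and $z\in\widehat G$ holds. Probe $z$. If it is no surprise, return $\mathbf 0z$. Otherwise repeat with the next fresh index.

The word $z$ in step 3 exists. Otherwise we could restrict $\mathcal H$ to the two letters of index $e$, start it in the states reached by $\mathbf 0$, and contradict Condition 1.

Until an MQ has prefix $\mathbf 1\pi$, all these answers are correct for $L$. The counterexamples are shortest, because $L$ has no word of length at most $\ell$. The teacher follows the game until it stops or such an MQ occurs. From then on it answers correctly with arbitrary shortest counterexamples.

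Put $\eta=2^{1-h}$. We claim that, given the history of the game, a probe containing a fresh index $e$ is a surprise with probability at most $\eta$. Condition also on the learner's coins and all other secrets. The history then restricts $\xi_e$ only by requiring that fewer than $2^{h-1}$ specified words are not surprises. By Condition 2 this event has probability at least $1/2$, which gives the claim.

Give each fresh index a potential of $\eta$ times the number of probes containing it, and every other index potential 1. A probe containing $j$ fresh indices raises the total potential by at most $2\eta j$ in expectation. An EQ causes at most $1/(1-\eta)\le2$ probes in expectation, all pure. Thus any query raises the expected potential by at most $2\eta\ell$. By Markov's inequality, the fresh indices run out within $t$ queries with probability at most $4\ell t/(\kappa2^h)$.

The game is independent of $\pi$. So one of its first $t$ queries is an MQ with prefix $\mathbf 1\pi$ with probability at most $t(2\kappa)^{-\ell}\le t/(\kappa2^h)$. For $t\le\kappa2^h/(10\ell)$ the two probabilities sum to at most $1/2$. The game never answers "yes" and never returns a word longer than $\ell+1$. Averaging fixes the secrets and the password. ∎

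Both of our choices of $G$ use the cheat sheet idea of Aaronson et al. [1]. An *address* is a vector $\sigma\in\{\pm1\}^c$, and $K=2^c$ is the number of addresses. A *sheet* is a sequence of $B$ *lines*, each a $K$-bit string with coordinates indexed by the addresses. *Cell* $\sigma$ is the $B$-bit string formed by coordinate $\sigma$ of the lines. We use the following immediate fact.

$(*)$ A subset of $\{0,1\}^K$ of density at least $2^{-j}$ is constant on at most $j$ coordinates.

**The number of queries.** Here we need error $2^{-h}$ with only slightly more than $2^h$ residuals, for any number of indices. We start from a cheat sheet over the Gap-Hamming problem. Wang and Wu [19] use this combination to obtain total functions with efficient randomized protocols and no large monochromatic rectangles. We certify inner products by product polynomials, as in fully linear proofs [9]. We then repeat the input and check both the repetitions and the indices with a single $h$-bit fingerprint.

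Let $b$ be a large integer and $2\le h\le b$. Put
$$k=b^3,\qquad N=32k,\qquad c=\lceil3\log k\rceil,\qquad g=8(h+c),\qquad R=2cg .$$
Take a prime $P$ with $4N<P\le8N$, and let $B=c(2N-1)\lceil\log P\rceil$. Since $B=O(k\log^2k)$, we have $Bk<K$ and $2c+B\le k^2$.

A *base word* consists of $x^1,y^1,\dots,x^c,y^c\in\{\pm1\}^N$, written in bits, followed by a sheet with $B$ lines. Each cell is read as $c$ polynomials over $\mathbb F_P$ of degree at most $2N-2$, with coefficients written in binary and reduced modulo $P$. Define
$$X_j(\zeta)=\sum_{i=1}^N x^j_i\zeta^{i-1},\qquad Y_j(\zeta)=\sum_{i=1}^N y^j_i\zeta^{N-i}.$$
The coefficient of $\zeta^{N-1}$ in $X_jY_j$ is $\langle x^j,y^j\rangle\bmod P$. An address $\sigma$ is *valid* if, for every $j\in[c]$, the $j$th polynomial in cell $\sigma$ is $X_jY_j$ and $\sigma_j\langle x^j,y^j\rangle\ge N/2$. Let $\ell=R(2cN+BK)$ and
$$G=\{0,1\}^\ell\setminus\{w^R\mid w\text{ is a base word with a valid address}\},$$
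where $w^R$ denotes $R$ consecutive copies of $w$.

**Lemma 2.** For large $b$, this set $G$ satisfies Condition 1 with $s=2^b$.

*Proof.* We first show that any $A,A'\subseteq\{\pm1\}^N$ of density at least $2^{-k}$ contain vectors with inner product at least $N/2$. Let $\lambda$ be the mean Hamming distance from a uniform vector to $A$. Bounded differences gives $2^{-k}\le\exp(-2\lambda^2/N)$, so $\lambda\le N/8$. The same holds for $A'$. By the triangle inequality, some $x\in A$ and $y\in A'$ are at distance at most $N/4$, as required.

Suppose an NFA with at most $2^b$ states agrees with $G$. Call the $2c$ vectors and the $B$ lines of a base word its *segments*. A segment position and a list of $R$ pairs of states define a *class*: the values of that segment which label a path from the first state to the second in each of the $R$ pairs. A class is *thin* if its density is below $2^{-k}$.

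A uniform base word has a segment lying in some thin class with probability at most $k^2\,2^{2Rb-k}$. This is below $1/2$, since $Rb=O(b^2\log b)$. By Chebyshev's inequality applied to $\langle x^1,y^1\rangle$, it has a valid address with probability at most $4/N<1/2$. Fix a base word $w$ for which neither event occurs, and fix an accepting run on $w^R$.

To each segment associate the class given by the states in which the run enters and leaves its $R$ copies. None of these classes is thin. If we replace the segments by arbitrary members of their classes, we obtain a base word $w'$ such that $(w')^R$ is accepted.

By $(*)$ and $Bk<K$, some coordinate $\sigma$ is non-constant in the classes of all $B$ lines. For each $j$, apply the first paragraph to the class of $x^j$ and $\sigma_j$ times the class of $y^j$. This gives replacements with $\sigma_j\langle x^j,y^j\rangle\ge N/2$. Then replace the lines so that cell $\sigma$ spells the corresponding product polynomials. Now $\sigma$ is valid in $w'$, so the NFA accepts a word outside $G$, a contradiction. ∎

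**Lemma 3.** For this $G$ and every $\kappa$, Conditions 2 and 3 can be met with $r=h+1$, $W=b^{O(1)}$ and $W'=2^hW$. The bound on $W$ is independent of $\kappa$.

*Proof.* We describe a randomized *tester* for inputs $w^R$. It regards the $R$ copies as $R$ passes over $w$.

For each $j$, it first spends $g$ passes sampling $x^j_iy^j_i$ at independent uniform positions $i$. It sets $\tau_j$ to the sign of the sum, breaking ties arbitrarily. This produces an address $\tau$.

For each $j$, it then spends $g$ passes checking the $j$th polynomial of cell $\tau$. Each pass compares its value at an independent uniform point of $\mathbb F_P$ with that of $X_jY_j$. It also checks that $\tau_j$ times its coefficient of $\zeta^{N-1}$ lies in $\{N/2,\dots,N\}$ modulo $P$. The tester accepts if some check fails.

If $\sigma$ is valid, the tester accepts only when $\tau\ne\sigma$. This has probability at most $c\exp(-g/8)\le2^{-h}$. If no address is valid, then cell $\tau$ contains a wrong polynomial or fails a coefficient check. A wrong polynomial agrees with $X_jY_j$ at fewer than $P/2$ points, so the tester rejects with probability at most $2^{-g}\le2^{-h}$.

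The tester stores an address, a counter, and constantly many bits and field elements. Once its random choices are fixed, it is a program of width $W=b^{O(1)}$. We use the same states, start state and accepting states for all choices.

The secret $\xi_e$ consists of the tester's choices and, independently, vectors $\gamma^e_i,\theta^e_i\in\mathbb F_2^h$ for $i\in[\ell]$. These vectors are uniform subject to two requirements:

- $\sum_{i\in[\ell]}\gamma^e_i=0$;
- for each position of a base word, the $\theta^e_i$ at its $R$ copies sum to $0$.

For $z=(e_1,\beta_1)\cdots(e_\ell,\beta_\ell)$ define
$$f(z)=\sum_{i=1}^{\ell}\bigl(\gamma_i^{e_i}+\beta_i\theta_i^{e_i}\bigr).$$
Run the tester on $z$ by using, at position $i$, the transition on $\beta_i$ prescribed by $\xi_{e_i}$. Put $z$ in $Z$ if the tester accepts or $f(z)\ne0$. Each coordinate of $f$ is computed in width 2, so Condition 3 holds. Membership of $z$ depends only on the secrets of its indices.

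Fix an index $e$ of $z$ and all other secrets. If $z$ is pure and spells some $w^R$, then $f(z)=0$, and the error is that of the tester. In all other cases $z\in\widehat G$, and it suffices to show that $f(z)$ is uniform. Note that in a uniform tuple with sum zero, the sum over any nonempty proper subset is uniform.

If $z$ is mixed, apply this to the $\gamma^e_i$ at the positions of index $e$. If $z$ is pure but not a repetition, some base position carries both bit values among its copies. Apply it to the $\theta_i^e$ at the copies carrying 1. In either case the uniform summand is independent of the rest of $f(z)$. This proves Condition 2. ∎

**Theorem 1.** There is a constant $d$ with the following property. Let $n$ be sufficiently large, and let $b,\mathcal E,\mathcal M$ be integers with $\log n\le b\le n^{1/d}$, $\mathcal E\ge1$, $\mathcal M\ge0$ and $\mathcal E+\mathcal M\ge3$. Then there are a finite alphabet and a predicate learner $\Lambda$, which learns every subset of it with at most $\mathcal E$ EQs and $\mathcal M$ MQs, such that $\mathcal R(n,b^d)$ is
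$$\bigl(\,2^b,\ \ n(\mathcal E+\mathcal M)/b^d,\ \ b^d\,\bigr)\text{-hard}.$$

*Proof.* Take $\mathfrak D_\kappa$ with $\kappa=\lfloor(\mathcal E+\mathcal M-1)/2\rfloor\ge(\mathcal E+\mathcal M)/4$. Let $\Lambda$ ask MQs on $\min(\mathcal M,2\kappa)$ letters and then correct one remaining letter per counterexample. It asks at most $\mathcal E$ EQs.

By Lemmas 2 and 3, Lemma 1 applies with $\ell+1\le b^{d_0}$, $p_0\le b^{d_0}$ and $n_0\le2^hb^{d_0}$, for an absolute constant $d_0$. Set $d=2d_0+1$ and $h=\lfloor\log(n/b^{d_0})\rfloor$. Then $2\le h\le b$ and $n_0\le n$, and
$$\frac{\kappa2^h}{10\ell}\ \ge\ \frac{n(\mathcal E+\mathcal M)}{80\,b^{2d_0}}\ \ge\ \frac{n(\mathcal E+\mathcal M)}{b^d}.\qquad∎$$

**The number of states.** The second bound needs the opposite balance. The error must be far below $1/n$, and NFAs for $G$ must be almost as large as the minimum deterministic automaton of the target. We use many blocks that must agree on one address. An exact automaton handles one block at a time, while an approximation gains confidence from all blocks together.

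Let $\kappa=1$, fix $0<\varepsilon<1$, and let $b$ be large. Redefine the parameters by
$$h=2b,\qquad c=\lceil6\log h\rceil,\qquad K=2^c,\qquad T=4h^3,\qquad J=h^2K^2.$$
Let $N$ be the least power of two with $N\ge J^{4/\varepsilon}$. Let $k\ge1$ satisfy $N^k\le2^h$, so that $k\le h$, and put $B=2ck$. Exponents in $b^{O(1)}$ may now depend on $\varepsilon$, but not on $k$.

A *block* consists of the following, in this order:

1. a tuple $x\in[N]^k$ of pointers, written in binary;
2. tables $y_1,\dots,y_k\colon[N]\to\{0,1\}^{2c}$;
3. a sheet with $B$ lines.

The *selection* of the block is the $B$-bit string $y_1(x_1)\cdots y_k(x_k)$. The *vote on $j$* of a $2c$-bit entry is its bit $2j-1$ minus its bit $2j$. A string of $k$ entries has *pattern* $\sigma$ if, for every $j\in[c]$, its votes on $j$ have a nonzero sum of sign $\sigma_j$. A block *supports* $\sigma$ if its selection has pattern $\sigma$ and equals cell $\sigma$.

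A word consists of $cT$ blocks, and its length is $\ell=b^{O(1)}$. An address is *valid* if every block supports it. Let $G$ be the set of words with no valid address.

**Lemma 4.** For large $b$ and this $G$, Conditions 2 and 3 can be met with $r,W=b^{O(1)}$ and $W'\le(NJ)^k\,b^{O(1)}$.

*Proof.* The secret chooses an independent uniform $i\in[k]$ for each block. Divide the blocks into $c$ consecutive groups of $T$. Over the blocks of group $j$, add the votes on $j$ of the chosen entries $y_i(x_i)$. Let $\tau_j$ be the sign of the sum, with ties broken as $+1$. A program of width $b^{O(1)}$ computes $\tau$, since it stores only one pointer, a counter and part of an address.

Let $Z$ consist of the words for which $\tau$ is not valid. Then $G\subseteq Z$. If $\sigma$ is valid, then $\sigma_j$ times each vote sampled in group $j$ has mean at least $1/k$. Hence
$$\Pr[\tau\ne\sigma]\le c\exp\bigl(-T/(2k^2)\bigr)\le c\exp(-2h)\le2^{-h},$$
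which proves Condition 2.

An address $\sigma$ is invalid exactly when some block has one of two kinds of *defect*. Either one specified bit of cell $\sigma$ differs from that bit of the selection, or, for one specified $j$, the sum of the votes on $j$ in cell $\sigma$ does not have sign $\sigma_j$. The first kind is checked by storing one pointer and one bit, and the second by a counter. For each address $\sigma$ and each possible defect, take a program that checks this defect and that $\tau=\sigma$. There are $b^{O(1)}$ such programs, each of width $b^{O(1)}$, and their union is $Z$.

A single program for $Z$ computes $\tau$ and remembers the address supported by all completed blocks, if there is one. Within a block it stores $x$ and collects the selection. On reaching the sheet it knows the pattern of the selection, so it has at most one cell to compare. Its width is at most $N^k2^Bb^{O(1)}=(NK^2)^kb^{O(1)}$. ∎

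The next proof applies sunflowers to pointers into tables, an idea also used in the lifting theorems of [16]. Fixing the states at both ends of each part of a block would lose a constant factor in the exponent. We avoid this by working with sets of reachable states.

**Lemma 5.** For large $b$, this $G$ satisfies Condition 1 whenever $s\le2^b$ and $s<(N/J)^k/(4cTK)$.

*Proof.* Suppose an NFA with at most $s$ states agrees with $G$. Let $S^\sigma_t$ be the set of states reachable from an initial state by $t$ blocks that all support $\sigma$. For a state $q$ and $t\in[cT]$, let
$$A(\sigma,t,q)=\{x\in[N]^k\mid x\text{ labels a path from some state of }S^\sigma_{t-1}\text{ to }q\}.$$
These sets depend only on the NFA.

Draw a random word as follows. In each block choose $x$ uniformly, set the entries $y_i(x_i)$ to all zeros, and choose all other table entries and all lines independently and uniformly. No selection has a pattern, so the word is in $G$.

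Call $(\sigma,t,q)$ *bad* if the tuple $x$ of block $t$ lies in $A=A(\sigma,t,q)$, but no $x'\in A$ selects a string of pattern $\sigma$ from the tables of block $t$. We claim that
$$\Pr[(\sigma,t,q)\text{ is bad}]\le2(J/N)^k.\tag{1}$$

View a tuple as the set $\{(i,x_i)\mid i\in[k]\}$, and put $\mu=hK^2$. By repeated use of the sunflower lemma, partition $A$ into sunflowers with $\mu+1$ members and a remainder of size at most $k!\,\mu^k\le J^k$. The tuple $x$ lies in the remainder with probability at most $(J/N)^k$.

Now fix an $x$ in one of the sunflowers. The core is contained in $x$, so its entries vote zero. Outside the core, the other $\mu$ members are nonempty, pairwise disjoint, and disjoint from $x$. Their entries there are therefore independent and uniform. A sum of $i\ge1$ uniform votes is symmetric and vanishes with probability $\binom{2i}{i}4^{-i}\le1/2$. So each of these members has pattern $\sigma$ with probability at least $4^{-c}=K^{-2}$, independently of the others. All of them fail with probability at most $\exp(-h)\le N^{-k}$. This proves (1).

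There are at most $KcTs$ triples, so some triple is bad with probability below $1/2$.

For a pair of states, consider the class of $K$-bit strings labelling a path from the first to the second. Call it thin if its density is below $2^{-2h}$. The word has $cTB\le8c^2h^4$ lines. Some line lies in a thin class with probability at most $8c^2h^4s^22^{-2h}<1/2$.

Fix a word with no bad triple and no line in a thin class, and fix an accepting run on it. To each line associate the class given by the states in which the run enters and leaves it. By $(*)$ and $16c^2h^5<K$, some coordinate $\sigma$ is non-constant in all these classes.

We show by induction that the state of the run after block $t$ belongs to $S_t^\sigma$. This is clear for $t=0$. For $t\ge1$, let $q$ be the state just after the tuple $x$ of block $t$. The induction hypothesis gives $x\in A(\sigma,t,q)$. As this triple is not bad, some $x'\in A(\sigma,t,q)$ selects a string of pattern $\sigma$ from the tables of block $t$.

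Thus $q$ is reachable by $t-1$ blocks supporting $\sigma$, followed by $x'$. From $q$, follow the original run through the tables. Then replace each line within its class so that cell $\sigma$ spells the new selection. The resulting block supports $\sigma$ and ends in the original state, which completes the induction.

For $t=cT$ we obtain an accepted word in which $\sigma$ is valid, a contradiction. ∎

**Theorem 2.** For every $0<\varepsilon<1$ there is a constant $d$ such that, for all sufficiently large $n$ and all integers $b$ with $\log n\le b\le n^{1/d}$, the class $\mathcal R(n,b^d)$ over a two-letter alphabet is
$$\bigl(\,n^{1-\varepsilon},\ \ 2^b,\ \ b^d\,\bigr)\text{-hard}.$$

*Proof.* By Lemma 4 there is $d_0$, depending only on $\varepsilon$, such that $\ell+1$, $p_0$, $NJ$ and $4cTK$ are at most $b^{d_0}$, and $n_0\le(NJ)^kb^{d_0}$. Put $d=\lceil8d_0/\varepsilon\rceil$, so that $b^{d_0}\le n^{\varepsilon/8}$.

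Choose the largest $k$ with $(NJ)^kb^{d_0}\le n$. Then $k\ge1$, $N^k\le n\le2^h$, $n_0\le n$, and $(NJ)^k\ge n^{1-\varepsilon/4}$. The choice of $N$ gives $N/J\ge(NJ)^{1-\varepsilon/2}$. Hence
$$\frac{(N/J)^k}{4cTK}\ \ge\ n^{1-3\varepsilon/4-\varepsilon/8}\ >\ n^{1-\varepsilon}.$$
Lemma 5 therefore gives Condition 1 with $s=n^{1-\varepsilon}\le2^b$. Lemma 1 applies, and $2^h/(10\ell)\ge2^b$ for large $b$. ∎

**A matching learner.** We now allow any effective Boolean algebra. We assume that $\Lambda$ is deterministic and that, after any sequence of answers, it asks another query or halts. The learner is given $n$, $p$ and $\mathcal M$, where $1\le p\le n$. It keeps weighted copies of $\Lambda$ that branch on the answers to MQs, following Auer and Long [6]. It fills an observation table, in the style of Rivest and Schapire [18], mostly by weighted voting.

A *candidate* is an SFA on states $[p']$, for some $0\le p'\le p$, together with one run of $\Lambda$ for each ordered pair of states. Each run is suspended at an EQ, whose predicate is the guard of that pair. Candidates are modified by two operations.

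- To *advance* a run, continue it to its next EQ. At each MQ, replace the candidate by two copies of half the weight, one for each answer. Discard a copy if the run halts or exceeds $\mathcal M$ MQs in total.
- To *split* a candidate of weight $\omega$ on a finite set $A$ of letters, replace it by one copy for each pair of states and each $a\in A$. Give this copy weight $\omega/(2p^2|A|)$, pass $a$ as a counterexample to the run of that pair, and advance the run.

The descendants of a split have total weight at most $\omega/2$. Initially, give every choice of $p'$, initial states and final states the weight $4^{-p-1}$, and advance all runs. The total weight is at most 1.

The learner works in phases. During a phase the candidates stay fixed, and weights are measured relative to their total. A candidate is *refuted on $A$* when we establish that it differs from the target on some word of $A^*$. It is *live* until then. A phase ends as soon as at least half of the weight is refuted. Each refuted candidate is then split on its set $A$, so the total weight shrinks to at most $3/4$ of its previous value.

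**Lemma 6.** A phase can be carried out with at most $8n$ MQs and $2n$ EQs, on deterministic hypotheses with fewer than $2n$ states. Unless an EQ succeeds, it refutes at least half of the weight, using sets of at most $2n(m+1)$ letters.

*Proof.* Partition $\mathfrak D$ into the finitely many sets of letters on which all guards of all candidates agree. Let $\Sigma$ contain one representative of each set. Put $\theta=1/(16n)$.

Words over $\Sigma$ receive labels on demand and keep them for the phase. To label $w$, proceed as follows.

- If the live candidates accepting $w$ weigh at most $\theta$, label it $-$.
- If those rejecting $w$ weigh at most $\theta$, label it $+$.
- Otherwise ask an MQ and use its answer. Refute the disagreeing candidates on the letters of $w$.

Each MQ refutes weight more than $\theta$, so at most $8n$ are asked. Throughout the phase,
$$\text{the live candidates disagreeing with any one label weigh at most }\theta.\tag{2}$$

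Maintain a prefix-closed set $U$ and a set $V$, both initially $\{\epsilon\}$. The row of $u$ is the vector of labels of $uv$ for $v\in V$, and the rows of $U$ are kept distinct. While $|U|<2n$, do the following. If some $ua$ with $u\in U$ and $a\in\Sigma$ has a new row, add it to $U$. Otherwise submit the usual deterministic hypothesis on $U$, in which every letter acts as its representative.

Given a counterexample $w$, refute on its letters all candidates that misclassify it. Suppose the phase continues, and let $a_1\cdots a_j$ be the word of representatives of $w$. All live candidates disagree with the hypothesis on this word. They weigh more than $1/2$, so by (2) its label also disagrees with the hypothesis.

Let $u_i\in U$ be the state reached after $i$ letters. The labels of $u_ia_{i+1}\cdots a_j$ differ for $i=0$ and $i=j$. So for some $i\ge1$, with $v=a_{i+1}\cdots a_j$, the labels of $u_{i-1}a_iv$ and $u_iv$ differ. Add $v$ to $V$. Then $u_{i-1}a_i$ has a new row and is added to $U$. Consequently there are at most $2n$ EQs, and $|V|\le2n$.

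It remains to treat the case where $|U|$ reaches $2n$. Each candidate defines its own table on $U\times V$. If that table has at most $n$ distinct rows, it differs from the labelled table in at least $n$ entries, because the $2n$ labelled rows are distinct. By (2), the weighted number of disagreements among live candidates is at most $4n^2\theta=n/4$. So the live candidates with at most $n$ distinct rows weigh at most $1/4$.

The table of the target has at most $n$ distinct rows. Every other live candidate is therefore refuted on the letters occurring in $U$ and $V$, and the phase ends. There are at most $2n+2nm$ such letters. Every word used in an earlier refutation has length at most $2n+m$. ∎

**Theorem 3.** Under the above assumptions on $\Lambda$, a computationally unbounded learner that is given $n$, $p$ and $\mathcal M$ learns a reduced RSFA for every target in $\mathcal R(n,p)$ with
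$$O\bigl(np^2(\mathcal M+\mathcal E\log(2nm))\bigr)$$
queries in total. All its EQs are on deterministic SFAs with fewer than $2n$ states.

*Proof.* Number the prime residuals $L_1,\dots,L_{p'}$. Call a candidate *truthful* if its states, initial states and final states are those of the saturated RSFA, and every answer given to its run for $(i,j)$ is correct for $D(L_i,L_j)\in\Phi$. One initial candidate is truthful.

If a truthful candidate is refuted on $A$, one of its guards is wrong on a letter of $A$. Otherwise it would coincide with the saturated RSFA on $A^*$. Hence one of its descendants is truthful.

Along a line of truthful descendants there are at most $p^2\mathcal E$ splits and $p^2\mathcal M$ branchings on MQs. By Lemma 6, the total weight is thus always at least
$$4^{-p-1}\,2^{-p^2\mathcal M}\,\bigl(4p^2n(m+1)\bigr)^{-p^2\mathcal E}.$$
After $i$ completed phases it is at most $(3/4)^i$. So an EQ succeeds within $O(p^2(\mathcal M+\mathcal E\log(2nm)))$ phases, each using at most $10n$ queries. The accepted hypothesis is then converted to the saturated RSFA. ∎

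**Table 1:** Bounds for targets with at most $n$ residuals when $p$ and $m$ are $\mathrm{polylog}(n)$. In the lower bounds, $C\ge1$ and $0<\varepsilon<1$ are arbitrary constants, and the degrees of the polylogarithms depend on them.

| | States per hypothesis | Total queries |
|---|---|---|
| Upper bound [10] | at most $n$ | $O(n^6m(\mathcal E+\mathcal M))$ |
| Upper bound, unlimited time (Theorem 3) | fewer than $2n$ | $n(\mathcal E+\mathcal M)\,\mathrm{polylog}(n)$ |
| Lower bound, finite alphabet (Theorem 1) | at most $2^{\log^Cn}$ | more than $n(\mathcal E+\mathcal M)/\mathrm{polylog}(n)$ |
| Lower bound, two letters (Theorem 2) | at most $n^{1-\varepsilon}$ | more than $2^{\log^Cn}$ |

Table 1 compares these results with [10], taking $b=\lceil\log^Cn\rceil$. Suppose one asks for $n^\alpha(\mathcal E+\mathcal M)$ queries and hypotheses with $n^\beta$ states, for every algebra and every polylogarithmic bound on $p$ and $m$. In the setting of Theorem 3, this is possible if $\alpha>1$ and $\beta>1$. It is impossible if $\alpha<1$ or $\beta<1$. No polynomial excess in one resource lowers the exponent of the other.

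Theorem 2 also applies to the algorithms of [8] and [10]. Our targets have acyclic automata with at most $b^d$ states. By pumping, a shortest counterexample to an $s$-state hypothesis then has length at most $b^d+s$. If these algorithms kept their hypotheses within $n^{1-\varepsilon}$ states, they would ask only polynomially many queries, contrary to Theorem 2 with $b=\lceil\log^2n\rceil$. So each of them must, on some target, submit a hypothesis with more than $n^{1-\varepsilon}$ states before returning an automaton with $\mathrm{polylog}(n)$ states.

The earlier negative results closest to ours concern different restrictions. The bound of Angluin [3] for NFAs allows EQs only. Angluin and Kharitonov [4] allow MQs, but their result concerns running time and rests on cryptographic assumptions. The query bounds of [7, 15] are for deterministic machines, with no promise of a small residual automaton. The lower bound of [13] comes from an algebra whose predicates are themselves hard to learn. In Theorem 1, the cost of learning one predicate is multiplied by nearly $n$, although the target has only $\mathrm{polylog}(n)$ guards.

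Our bounds leave a gap polynomial in $p$, and Theorem 3 controls neither running time nor the length of guards. Determining the exact dependence on $p$, and the best query bound achievable in polynomial time, remains open.
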